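\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\RC}{RC}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\UF}{\mathcal{U}_{\calF}}
\newcommand{\SR}{\mathcal{S}_{\calR}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\WR}{\mathbf{W}_{\calR}}
\newcommand{\Tmat}{\mathbf{T}}
\newcommand{\Amat}{\mathbf{A}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\va}{\boldsymbol{a}}
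\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\PUF}{\Proj_{\UF}}
\newcommand{\PSR}{\Proj_{\SR}}
\newcommand{\PcQ}{\Proj_{\cQ}}

\title{One Basis Suffices: A Short Proof of the Entanglement Frontier for Class Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Class unlearning by a fixed linear map must hide the forget classes from every linear probe while disturbing the retained logits as little as possible. The entanglement frontier of Cai et al.\ gives the least disturbance exactly, as a weighted sum over principal angles. We prove the whole theorem from its definitions in about a page. Thresholding one output coordinate shows that a deleting map annihilates the differences of the forget-class means. Expanding the retain cost in the forget-side principal basis then gives a single sum of squares whose leading terms are the terms of the frontier. The lower bound for all linear maps, the angle formula, and the optimal projections are all read from that sum. The proof uses no mutual information, Gaussian computation, or pseudoinverse, and it shows that the lower bound holds for arbitrary forget-class distributions with finite means.
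\end{abstract}

\section{Introduction}
\label{sec:intro}

Machine unlearning asks a trained model to lose what it learned from some of its data and keep the rest~\citep{bourtoule}. When whole classes must go and the other training data are unavailable, an inexpensive remedy is to freeze the network and project its last features off a subspace. The edit is then tested by fitting a new linear probe to the projected features~\citep{esc}.

Such an edit has a price, because the retained classifier may rely on the very directions that tell the forget classes apart. \citet{scope} determine this price for Gaussian classes with a common covariance. Their entanglement frontier gives the least retain cost of any deleting linear map, expresses it through principal angles, and identifies every optimal projection.

Their route has several stages. Deletion is matched with zero mutual information, and zero mutual information with a kernel condition. The cost of a projection is reduced to a Frobenius norm, minimized, and written in principal angles, and the bound is extended to general linear maps. \emph{How few of these stages does the theorem need?}

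Two are enough. A threshold on one coordinate yields the kernel condition directly. After that, minimizing the cost and evaluating the minimum are the same calculation, provided it is done in the right basis. The theorem is stated through principal directions on the retain side, but each of its terms is the cost of erasing the matching direction on the forget side, and every deleting linear map erases those directions.

This paper makes three contributions.
\begin{itemize}
    \item We derive the deletion criterion from threshold probes, with no information theory and no Gaussian computation (Section~\ref{sec:proof}).
    \item We obtain the frontier (Theorem~\ref{thm:frontier}) from one identity, Eq.~\eqref{eq:identity}, which covers projections and general linear maps together and displays the exact excess cost of each.
    \item We show that the same proof gives the lower bound without a Gaussian model, and the entire theorem whenever the forget classes are translates of one distribution (Proposition~\ref{prop:free}).
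\end{itemize}

\section{Related Work}
\label{sec:related}

The setting, Theorem~\ref{thm:frontier}, and Corollary~\ref{cor:general} are due to \citet{scope}, who also note that the cost of a projection is a sum of per-direction costs over an orthonormal basis of the erased subspace. The closest earlier work is on linear concept erasure, where one projects off a difference of class means~\citep{meanproj}, minimizes distortion~\citep{leace}, or also preserves a task covariance~\citep{splince}. In particular, LEACE~\citep{leace} equates guardedness under convex losses with equality of class means, and finds the eraser that is optimal for every quadratic distortion. \citet[Appendix~A.5]{tello} rederive that eraser briefly by orthogonal projection. Accuracy is not a convex loss, and equal means alone do not stop a threshold classifier~\citep[Appendix~B.3]{coordinated}, so the deletion criterion used here needs its own argument. Our tools are classical. Splitting a quadratic cost into a forced part and a nonnegative remainder is the usual proof of the Gauss--Markov theorem~\citep[see][]{freedman}. Comparing two distributions by the summed recalls of a threshold test underlies the index of \citet{youden} and the Kolmogorov--Smirnov distance. Principal vectors and their biorthogonality are standard~\citep{bjorck,zhu}. We claim none of these ideas. Our contribution is to arrange them so that one expansion proves the frontier, and we reprove what we use.

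\section{Theoretical Analysis}
\label{sec:theory}

A feature $\vz\in\R^d$ has a label $Y$ in one of two disjoint finite nonempty sets, the forget classes $\calF$ and the retain classes $\calR$. Put $K=|\calF|$, write $\Pr_c$ for probability given $Y=c$, and let $\vmu_c=\E[\vz\mid Y=c]$. The matrix $\WR$ holds the retain rows $\vw_r^\top$, $r\in\calR$, of a frozen linear head. The forget-discriminant and retain-readout subspaces are
\[
  \UF=\spanop\{\vmu_c-\vmu_{c'}:c,c'\in\calF\},\qquad \SR=\range(\WR^\top).
\]
Equivalently, $\UF$ is spanned by the deviations of the forget-class means from their average. Set $k=\dim\UF$, $m=\dim\SR$, and $p=\min(k,m)$. We write $\Proj_{\cA}$ for orthogonal projection onto a subspace $\cA$. Empty sums are zero.

\begin{definition}[Global projection]
\label{def:global}
The global projection with erased subspace $\cQ\subseteq\R^d$ is the map $\I-\PcQ$. Any dimension from $0$ to $d$ is allowed.
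\end{definition}

\paragraph{Deletion criterion.}
A map deletes when no linear probe can tell the forget classes from one another.

\begin{assumption}[Class-conditional model]
\label{ass:gauss}
Every class $c$ has positive probability and feature law $\mathcal N(\vmu_c,\Sig)$, where $\Sig\succ0$ does not depend on $c$.
\end{assumption}

\begin{definition}[Deletion]
\label{def:delete}
A linear probe $\psi:\R^d\to\calF$ gives each forget class an affine score and returns a class of highest score, resolving ties by a fixed rule. A matrix $\Tmat\in\R^{d\times d}$ deletes if every such probe has balanced accuracy at most $\frac1K$, that is,
\begin{equation}
\label{eq:delete}
  \sum_{c\in\calF}\Pr\nolimits_c[\psi(\Tmat\vz)=c]\le1 .
\end{equation}
\end{definition}

\paragraph{Retain cost.}
Let $\E_{\calR}$ denote expectation under the equal-weight mixture of the retain classes. The retain cost is the mean squared change in the retained logits,
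\[
  \RC(\Tmat)=\E_{\calR}\norm{\WR(\vz-\Tmat\vz)}_2^2 .
\]

\begin{assumption}[Isotropic retain second moment]
\label{ass:white}
The matrix $\Sig_{\calR}=\E_{\calR}[\vz\vz^\top]$ equals $\I$.
\end{assumption}

\paragraph{The entanglement frontier.}
Principal directions are chosen recursively~\citep{bjorck}. For $i=1,\dots,p$, the pair $(\vu_i,\vv_i)$ maximizes $\vu^\top\vv$ over unit vectors $\vu\in\SR$ orthogonal to $\vu_1,\dots,\vu_{i-1}$ and unit vectors $\vv\in\UF$ orthogonal to $\vv_1,\dots,\vv_{i-1}$. The maximum is $\cos\theta_i$, where $\theta_i\in[0,\frac\pi2]$ is the $i$th principal angle. Fix any such choice and put $\rho_i=\norm{\WR\vu_i}_2^2$.

\begin{theorem}[Entanglement frontier; \citealp{scope}]
\label{thm:frontier}
Assumptions~\ref{ass:gauss} and~\ref{ass:white} imply the following.
\begin{enumerate}
\item[(a)] A linear map $\Tmat$ deletes iff $\UF\subseteq\ker\Tmat$. In particular, $\I-\PcQ$ deletes iff $\UF\subseteq\cQ$.
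\item[(b)] Both minima below are attained, and
\begin{equation}
\label{eq:frontier}
  \min_{\Tmat\ \mathrm{deletes}}\RC(\Tmat)
  =\min_{\cQ\supseteq\UF}\RC(\I-\PcQ)
  =\norm{\PUF\WR^\top}_F^2
  =\sum_{i=1}^p\cos^2\theta_i\,\rho_i .
\end{equation}
\item[(c)] An erased subspace $\cQ\supseteq\UF$ is optimal iff $(\cQ\cap\UF^\perp)\perp\SR$. In particular, $\cQ=\UF$ is optimal.
\item[(d)] The minimum vanishes exactly when $\UF\perp\SR$.
\item[(e)] For each angle $\theta$, the block sum $\sum_{i:\,\theta_i=\theta}\cos^2\theta_i\,\rho_i$ is the same for every choice of principal directions.
\end{enumerate}
\end{theorem}

Part (e) cannot be refined to single terms. If $\UF=\SR=\R^2$ and $\WR=\operatorname{diag}(1,2)$, then $\rho_1$ can be $1$ or $4$. The isotropy assumption is removed by a change of coordinates, given in the appendix.

\begin{corollary}[General $\Sig_{\calR}$; \citealp{scope}]
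\label{cor:general}
If Assumption~\ref{ass:gauss} holds and $\Sig_{\calR}\succ0$, the least retain cost of a deleting linear map is
$\bigl\lVert\Proj_{\Sig_{\calR}^{-1/2}\UF}(\WR\Sig_{\calR}^{1/2})^\top\bigr\rVert_F^2$.
\end{corollary}

\paragraph{Beyond the Gaussian model.}
Our proof uses Assumption~\ref{ass:gauss} only once, and so establishes more.

\begin{proposition}[Distribution-free floor]
\label{prop:free}
Let Assumption~\ref{ass:white} hold, and let the forget classes have arbitrary laws with finite means. Then every deleting linear map satisfies $\RC(\Tmat)\ge\sum_{i=1}^p\cos^2\theta_i\,\rho_i$. If, in addition, the law of $\vz-\vmu_c$ given $Y=c$ is the same for all $c\in\calF$, then all of Theorem~\ref{thm:frontier} holds.
\end{proposition}

\section{The Frontier in One Basis}
\label{sec:proof}

This section is the complete proof of Theorem~\ref{thm:frontier}.

\paragraph{Threshold probes.}
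Suppose $\Tmat$ deletes. Take a coordinate $X$ of $\Tmat\vz$, distinct classes $c,c'\in\calF$, and $t\in\R$. Give $c$ the score $X-t$, give $c'$ the score $t-X$, and give any other class the score $0$. Then $c$ wins outright when $X>t$, and $c'$ wins outright when $X<t$. By~\eqref{eq:delete},
\[
  \Pr\nolimits_c[X>t]\le1-\Pr\nolimits_{c'}[X<t]=\Pr\nolimits_{c'}[X\ge t].
\]
Letting $t\downarrow s$ gives $\Pr_c[X>s]\le\Pr_{c'}[X>s]$ for every $s$, and exchanging $c$ and $c'$ gives equality. So $X$ has the same law, hence the same mean, in both classes. Thus $\Tmat\vmu_c=\Tmat\vmu_{c'}$ for all $c,c'\in\calF$, which says $\UF\subseteq\ker\Tmat$.

Conversely, let $\UF\subseteq\ker\Tmat$. By Assumption~\ref{ass:gauss}, $\Tmat\vz=\Tmat\vmu_c+\Tmat(\vz-\vmu_c)$ has the same law in every forget class $c$. The decision regions of a probe partition $\R^d$, so the sum in~\eqref{eq:delete} equals $1$. This proves (a).

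\paragraph{Principal basis.}
Complete the principal directions to orthonormal bases $\vu_1,\dots,\vu_m$ of $\SR$ and $\vv_1,\dots,\vv_k$ of $\UF$. Then $\vu_i^\top\vv_j=0$ whenever $i\ne j$. Indeed, if $i<j$, then $i\le p$, and maximality at step $i$ makes $t\mapsto\vu_i^\top(\vv_i\cos t+\vv_j\sin t)$ largest at $t=0$, where its derivative is $\vu_i^\top\vv_j$. The case $j<i$ is symmetric. Hence $\PSR\vv_j$ is $\cos\theta_j\,\vu_j$ for $j\le p$ and $\vzero$ for $p<j\le k$. Since $\WR=\WR\PSR$,
\begin{equation}
\label{eq:term}
  \norm{\WR\vv_j}_2^2=
  \begin{cases}
    \cos^2\theta_j\,\rho_j, & j\le p,\\
    0, & p<j\le k.
  \end{cases}
\end{equation}

\paragraph{Cost identity.}
Extend $\vv_1,\dots,\vv_k$ to any orthonormal basis $\vv_1,\dots,\vv_d$ of $\R^d$, and write $\vz=\sum_j\xi_j\vv_j$. Assumption~\ref{ass:white} gives $\E_{\calR}[\xi_i\xi_j]=\vv_i^\top\vv_j$, so
\[
  \RC(\Tmat)=\E_{\calR}\Bigl\lVert\sum_{j=1}^d\xi_j\,\WR(\vv_j-\Tmat\vv_j)\Bigr\rVert_2^2
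  =\sum_{j=1}^d\norm{\WR(\vv_j-\Tmat\vv_j)}_2^2 .
\]
If $\Tmat$ deletes, then $\Tmat\vv_j=\vzero$ for $j\le k$, and the first $k$ terms are those of~\eqref{eq:term}. Therefore
\begin{equation}
\label{eq:identity}
  \boxed{\;\RC(\Tmat)=\sum_{i=1}^p\cos^2\theta_i\,\rho_i+\sum_{j=k+1}^d\norm{\WR(\vv_j-\Tmat\vv_j)}_2^2 .\;}
\end{equation}

\paragraph{Reading off the theorem.}
For any subspace $\cA$ with orthonormal basis $(\va_j)$,
\begin{equation}
\label{eq:frob}
  \norm{\Proj_{\cA}\WR^\top}_F^2=\sum_{r\in\calR}\sum_j(\vw_r^\top\va_j)^2=\sum_j\norm{\WR\va_j}_2^2,
\end{equation}
and this vanishes iff $\cA\perp\SR$. By~\eqref{eq:term}, the first sum in~\eqref{eq:identity} is~\eqref{eq:frob} with $\cA=\UF$. The second sum is nonnegative, and it is zero for the deleting projection $\I-\PUF$, which fixes every $\vv_j$ with $j>k$. This proves (b) and (d).

For $\Tmat=\I-\PcQ$ with $\cQ\supseteq\UF$, choose the extension so that $\vv_1,\dots,\vv_q$ span $\cQ$. Then $\vv_j-\Tmat\vv_j$ is $\vv_j$ for $j\le q$ and $\vzero$ for $j>q$. The second sum in~\eqref{eq:identity} is thus~\eqref{eq:frob} with $\cA=\cQ\cap\UF^\perp$, which proves (c).

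Finally, biorthogonality also gives $\PUF\vu_j=\cos\theta_j\,\vv_j$ for $j\le p$. So $\PUF\PSR$ multiplies $\vv_j$ by $\cos^2\theta_j$ for $j\le p$, and by $0$ for $p<j\le k$. For $\theta<\frac\pi2$, the $\vv_j$ with $\theta_j=\theta$ therefore span $\cA=\{\vv\in\UF:\PUF\PSR\vv=\cos^2\theta\,\vv\}$. This subspace involves no choices, and the block sum is its value in~\eqref{eq:frob}. For $\theta=\frac\pi2$ the block sum is $0$. This proves (e). \qed

\section{Discussion}
\label{sec:discussion}

\subsection{The Floor Needs No Gaussian Model}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The threshold argument derives $\UF\subseteq\ker\Tmat$ from deletion using only finite means. Identity~\eqref{eq:identity} uses only this inclusion and Assumption~\ref{ass:white}, so the lower bound follows. Assumption~\ref{ass:gauss} enters only in the converse half of (a), and there only through the common law of $\vz-\vmu_c$.
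\end{proof}

Attaining the floor does require some hypothesis on the forget classes. Let $d=1$, with forget laws $\mathcal N(0,1)$ and $\mathcal N(0,4)$, and one retain class with law $\mathcal N(0,1)$ and head weight $1$. Here $\UF=\{0\}$, so the floor is $0$. By the threshold argument, a deleting map must make the two forget laws equal. Only $\Tmat=0$ does so, and it costs $1$.

\subsection{Comparison with Earlier Arguments}

\citet{scope} defer their derivations to an appendix that was absent from the version available to us, so we compare with the route set out in their main text. Our proof removes its mutual-information stage and needs no distributional model to show that the kernel condition is necessary. Its four cost statements (the cost of a projection, the minimum over projections, the angle formula, and the bound for general linear maps) become readings of the single identity~\eqref{eq:identity}.

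One could instead start from LEACE~\citep{leace}. There, equality of means comes from differentiating an expected cross-entropy, and the optimal eraser is expressed through whitening and pseudoinverses, in a generality that allows singular covariances. The least-squares step alone already has short proofs~\citep{tello,freedman}. To reach Theorem~\ref{thm:frontier} from it, one must still treat balanced accuracy, evaluate the optimum in principal angles, and classify the optimal projections. In Section~\ref{sec:proof} the threshold probe replaces the loss calculation, and the expansion that solves the least-squares problem settles the other two tasks as well.

\section{Conclusion}
\label{sec:conclusion}

A linear map that defeats coordinate thresholds must erase every forget-side principal direction, and erasing the $i$th one costs $\cos^2\theta_i\,\rho_i$. Under isotropy these costs add, and nothing done in the remaining directions can lower the total. This gives the entanglement floor for any forget-class distributions with finite means. The Gaussian model serves only to ensure that the floor is attained.

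\appendix

\section{General Retain Second Moment}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
We use the change of coordinates of \citet{scope}. Let $\Amat=\Sig_{\calR}^{1/2}$, and put $\vz'=\Amat^{-1}\vz$, $\mathbf{W}'=\WR\Amat$, and $\Tmat'=\Amat^{-1}\Tmat\Amat$. The feature $\vz'$ satisfies both assumptions, and its forget-discriminant subspace is $\Amat^{-1}\UF$. The map $\Tmat'$ annihilates this subspace iff $\Tmat$ annihilates $\UF$. Since the proof of (a) did not use isotropy, $\Tmat\mapsto\Tmat'$ is a bijection between the deleting maps of the two problems. It preserves cost, because $\mathbf{W}'(\vz'-\Tmat'\vz')=\WR(\vz-\Tmat\vz)$. Theorem~\ref{thm:frontier}(b), applied to $\vz'$ and $\mathbf{W}'$, gives the stated value.
\end{proof}

\end{document}
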